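# The Cost of Deconvolving the Exponential Mechanism in Distributionally-Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error of distributionally-robust optimization with noisy data depends on how much deconvolution can magnify total variation distance. We study this factor for the Euclidean exponential mechanism with privacy budget $\epsilon\le1$, on a support with $k$ points, minimum distance one, and diameter $D$. The factor is always at least of order $kD/\epsilon$. Among supports of intrinsic dimension $d$, its worst value exceeds this by a constant factor if $d<1$, by $\sqrt{\ln k}$ if $d=1$, and by $k^{(d-1)/(2d)}$ if $d>1$. These orders are sharp. The upper bound follows from a decay inequality for the inverse of the exponential kernel matrix, valid for every finite Euclidean point set. On three-dimensional grids, the excess disappears.

## I. Introduction

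Consider the stochastic program $J^\star=\inf_{x\in\mathbb X}\mathbb E^{\mathbb P}[h(x,\xi)]$, where $\mathbb P$ is an unknown distribution on a finite set $\Xi$ and samples are observed through a known channel $\mathbb O$. Farokhi [1] optimizes against all distributions whose images under $\mathbb O$ are close to the empirical distribution. The analysis rests on the constant

$$c_0(\mathbb O):=\sup_{\mathbb P\ne\mathbb Q}\frac{d_{\rm TV}(\mathbb P,\mathbb Q)}{d_{\rm TV}(\mathbb O\star\mathbb P,\mathbb O\star\mathbb Q)},$$

which is bounded there under uniform diagonal dominance. The experiments in [1] use the exponential mechanism [2] on a three-dimensional grid. For this mechanism, the dominance assumption requires $\epsilon>2D\ln k$, yet convergence is observed at much smaller budgets. We ask: *how large is $c_0$ at budgets that provide meaningful privacy, and does the arrangement of the points matter?*

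Finiteness of $c_0$ is classical, because the kernel $e^{-t|y-z|}$ is strictly positive definite [3, Theorem 2.5.3]. Ball [4] and Narcowich and Ward [5] bound the inverses of such kernel matrices in the $\ell_2$ norm, independently of the number of points. Total variation requires the $\ell_1$ norm, and conversion loses $\sqrt k$. The resulting bound, $c_0\lesssim k^{3/2}D/\epsilon$, is the best we know of for irregular supports. The $\ell_p$ bounds of [6] rely on decay of the kernel, whereas our kernel is nearly constant across the support. The localization results of [7], [8] concern infinite lattices, or quasi-uniform points on manifolds without boundary.

We determine how much of the factor $\sqrt k$ is necessary at every intrinsic dimension. The answer also shows that the size-independent $\ell_2$ bound fails in $\ell_p$ for every $p\ne2$. We then find the exact order on three-dimensional grids. The idea of testing against a distance weight comes from the work of Mayboroda and Maz'ya [9] on the biharmonic equation. Our matrix inequality has an algebraic proof that works in every dimension.

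Section II relates $c_0$ to the optimization error. Section III proves the upper bound, and Section IV constructs supports that attain it. Section V treats grids, and Section VI concludes.

## Notation

The Euclidean norm is $|\cdot|$. Vector $\ell_p$ norms and their induced matrix norms are $\|\cdot\|_p$. The entrywise product is $\circ$, and $\succeq$ is the semidefinite order. The unit mass at $y$ is $\delta_y$. Constants in $\lesssim$, $\gtrsim$, and $\asymp$ depend only on the growth parameters $d,M$ defined below. In Section V and the appendix, they are absolute.

## II. Data-Driven Programming with Private Samples

Let $\Xi\subset\mathbb R^m$ have $k\ge2$ points and diameter $D$. The mechanism of [1, Proposition 1] is

$$\mathbb O(\xi'|\xi)=\frac{Z(\xi',\xi)}{\sum_{y\in\Xi}Z(y,\xi)},\qquad Z(y,z):=e^{-t|y-z|},\qquad t:=\frac{\epsilon}{2D}.$$

It is unchanged by rescaling $\Xi$, so we take the minimum distance to be one.

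Given the empirical distribution $\hat{\mathbb P}'_N$ of $N$ independent noisy samples, the ambiguity set is

$$\hat{\mathcal P}_N=\{\mathbb Q:d_{\rm TV}(\mathbb O\star\mathbb Q,\hat{\mathbb P}'_N)\le\eta_N\},\qquad \eta_N=\sqrt{\max\{k,2\ln(2/\alpha)\}/N}.$$

It contains $\mathbb P$ with probability at least $1-\alpha$ [10]. Let $\hat J$ and $\hat x$ be the value and a minimizer of $\inf_x\sup_{\mathbb Q\in\hat{\mathcal P}_N}\mathbb E^{\mathbb Q}[h(x,\xi)]$. The upper bound below is essentially in [1]. The converse shows that its dependence on $c_0$ is necessary.

**Proposition 1 (Out-of-Sample Performance).** *If $|h|\le1$, then with probability at least $1-\alpha$,*

$$J^\star\le\mathbb E^{\mathbb P}[h(\hat x,\xi)]\le\hat J\le J^\star+4c_0\eta_N.$$

*Conversely, for each $N$ there is a program with $|h|\le1$ for which, with probability at least $1-e^{-k/8}$,*

$$\mathbb E^{\mathbb P}[h(\hat x,\xi)]-J^\star=\tfrac12\min\{1,c_0\eta_N/4\}.$$

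*Proof.* If $\mathbb P\in\hat{\mathcal P}_N$, every member of $\hat{\mathcal P}_N$ is within $2c_0\eta_N$ of $\mathbb P$. This gives the first claim.

By homogeneity and compactness, $c_0$ is attained by distributions $\mathbb P,\mathbb P_1$ with disjoint supports. Put $\vartheta=\min\{1,c_0\eta_N/4\}$, $\mathbb X=[0,1]$, and

$$h(x,\xi)=(1-x)\vartheta/2+x\,\mathbf 1[\mathbb P_1(\xi)>0].$$

Then $J^\star=0$. The distance $d_{\rm TV}(\mathbb O\star\mathbb P,\hat{\mathbb P}'_N)$ has mean at most $\frac12\sqrt{k/N}\le\eta_N/2$. By McDiarmid's inequality, it is at most $3\eta_N/4$ with probability at least $1-e^{-k/8}$. On that event, $(1-\vartheta)\mathbb P+\vartheta\mathbb P_1\in\hat{\mathcal P}_N$, which forces $\hat x=0$. ∎

Thus, at fixed confidence and for large $k$, the worst-case sample size needed for a small excess cost $\delta$ has order $kc_0^2/\delta^2$.

We next express $c_0$ through the matrix $K:=Z/t$. View $\mathbb O$ as a column-stochastic matrix. Then $c_0$ is the $\ell_1$ norm of $\mathbb O^{-1}$ on zero-sum vectors. Applying this to $\delta_\xi-\mathbb O\delta_\xi$ gives

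$$c_0\le\|\mathbb O^{-1}\|_1\le1+2c_0\le3c_0.$$

The column sums of $Z$ lie in $[ke^{-\epsilon/2},k]$, so

$$\frac{2e^{-\epsilon/2}}3\,\frac{kD}\epsilon\,\|K^{-1}\|_1\ \le\ c_0\ \le\ \frac{2kD}\epsilon\,\|K^{-1}\|_1.\tag{1}$$

**Remark 1 (Choice of Norm).** For $\ell_p$ norms with $p>2$ in dimension at least three, $Z$ need not be positive definite [11]. Since $Z\to I$ as $t\to\infty$, it is then singular at some budget, where $c_0=\infty$. We use the Euclidean norm throughout.

## III. Decay Bounds for Deconvolution

Let $\lambda>0$ be the smallest eigenvalue of $Z$.

**Theorem 1 (Decay of the Inverse).** *For every finite Euclidean set $\Xi$, every $t>0$, and every $\xi\in\Xi$,*

$$\sum_{y\in\Xi}|y-\xi|\,\big(Z^{-1}(y,\xi)\big)^2\le\frac1{t\lambda}.$$

*Proof.* Translate so that $\xi=0$, and index the following objects by $\Xi\setminus\{0\}$:

$$v_y=e^{-t|y|},\qquad W=\operatorname{diag}(|y|),\qquad G(y,z)=|y|+|z|-|y-z|.$$

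Euclidean distance has negative type [12], which means that $G\succeq0$. The Schur complement of $Z(0,0)$ is

$$S(y,z)=Z(y,z)-v_yv_z=v_yv_z\big(e^{tG(y,z)}-1\big).$$

Its inverse is a principal submatrix of $Z^{-1}$, so $S\succeq\lambda I$. Moreover, $S=G\circ F$, where the Schur product theorem gives

$$F:=vv^\top\circ\sum_{j\ge0}\frac{t^{j+1}}{(j+1)!}G^{\circ j}\succeq t\,vv^\top.$$

Squaring the identity $|y-z|=|y|+|z|-G(y,z)$ gives

$$(|y|+|z|)\,G(y,z)=\tfrac12G(y,z)^2+|y||z|+y\cdot z.$$

Multiply this by $F(y,z)$. The last term yields a positive semidefinite matrix, which we discard. Since $\frac12G\circ I=W$, we obtain

$$WS+SW\succeq\tfrac12G\circ S+WFW\succeq\lambda W+t\,(Wv)(Wv)^\top.\tag{2}$$

Let $b_y=Z^{-1}(y,0)$ for $y\ne0$. Block elimination gives $Sb=-v$. Testing (2) on $b$, with $a=b^\top Wv$, gives

$$\lambda\,b^\top Wb\le-2a-ta^2\le1/t.\qquad∎$$

**Definition 1 (Intrinsic Dimension).** For $d>0$, a support has *growth $(d,M)$* if every closed ball of radius $R\ge1$ contains at most $MR^d$ of its points.

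Every support in $\mathbb R^m$ has growth $(m,3^m)$, but $d$ can be much smaller than $m$. Define

$$\Lambda_d(k):=\Big(\sum_{j=1}^kj^{-1/d}\Big)^{1/2}\asymp\begin{cases}1,&d<1,\\ \sqrt{\ln k},&d=1,\\ k^{(d-1)/(2d)},&d>1.\end{cases}$$

**Theorem 2 (Bounds for Every Support).** *If $\Xi$ has growth $(d,M)$ and $0<\epsilon\le1$, then*

$$\frac{kD}\epsilon\lesssim c_0\lesssim\frac{kD}\epsilon\,\Lambda_d(k).$$

*Moreover, $\|K^{-1}\|_p\lesssim\Lambda_d(k)^{|2/p-1|}$ for $1\le p\le\infty$. The constants do not depend on the ambient dimension.*

*Proof.* The $j$th nearest neighbor of any point is at distance at least $\max\{1,(j/M)^{1/d}\}$. Hence

$$\sum_{y\ne\xi}|y-\xi|^{-1}\lesssim\Lambda_d(k)^2.\tag{3}$$

For the same reason, there is $s_0=s_0(d,M)$ such that $\sum_{y\ne\xi}e^{-s|y-\xi|^2}\le\frac12$ for all $s\ge s_0$ and all $\xi$.

We use the standard Gaussian representation

$$K(y,z)=\frac1{2\sqrt\pi}\int_0^\infty e^{-s|y-z|^2}\,s^{-3/2}e^{-t^2/(4s)}\,ds.\tag{4}$$

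All the Gaussian matrices are positive semidefinite, and those with $s\ge s_0$ dominate $I/2$. Since $t\le\frac12$, this gives

$$\lambda\gtrsim t,\qquad\|K^{-1}\|_2\lesssim1.\tag{5}$$

Theorem 1, the Cauchy–Schwarz inequality, and (3) now yield

$$\sum_y|K^{-1}(y,\xi)|\le\frac t\lambda+\Big(\frac t\lambda\sum_{y\ne\xi}|y-\xi|^{-1}\Big)^{1/2}\lesssim\Lambda_d(k).$$

The bound for general $p$ follows from Riesz–Thorin interpolation and the symmetry of $K$.

Two points at distance one give $\lambda\le1-e^{-t}\le t$. Thus $\|K^{-1}\|_1\ge t/\lambda\ge1$. Both bounds on $c_0$ follow from (1). ∎

## IV. Worst-Case Supports

The extremal supports are nearly flat. Most of their points lie slightly above or below a hyperplane, at a height chosen so that a disturbance elsewhere affects many of them.

**Theorem 3 (Sharpness).** *For every real $d\ge1$, there are a constant $M$ and arbitrarily large supports in $\mathbb R^{\lceil d\rceil+1}$, with growth $(d,M)$ and $D\asymp k^{1/d}$, such that*

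$$c_0\asymp\frac{kD}\epsilon\,\Lambda_d(k)\qquad\text{for all }0<\epsilon\le1.$$

*If $d>1$, the same supports satisfy $\|K^{-1}\|_p\asymp k^{(1-1/d)|1/p-1/2|}$ for all $1\le p\le\infty$.*

*Proof.* By (1) and Theorem 2, we need only lower bounds on the norms of $K^{-1}$.

Write $\langle\mu,\nu\rangle_K=\mu^\top K\nu$ for finitely supported signed measures, and call the last coordinate the height. The profile $e^{-tr}/t$ is decreasing and 1-Lipschitz. Its slope has magnitude at least $e^{-1/2}$ on $[0,D]$. Three consequences follow by taking differences of distances.

- **(a)** We have $\|\delta_y-\delta_z\|_K^2\le2|y-z|$.
- **(b)** For $y\ne z$, the measures $\delta_{(y,a)}-\delta_{(y,-a)}$ and $\delta_{(z,a)}-\delta_{(z,-a)}$ have inner product in $[0,4a^2/|y-z|]$.
- **(c)** Let $\mu_y=\delta_{(y,1/2)}-\delta_{(y,-1/2)}$ be supported on $\Xi$. If $(z,a)\in\Xi$ and $|a|\le1\le|y-z|$, then $(K\mu_y)(z,a)$ has the sign of $a$ and magnitude $\asymp|a|/|y-z|$.

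By (4), the squared $K$-norm of a zero-sum measure increases as $t\downarrow0$. Its limit is computed with the profile $-r$, for which (a) and (b) also hold.

**Case $d>1$: construction.** Put $m_0=\lceil d\rceil$, $q=2^{m_0/d}\ge2$, and

$$C_J=\Big\{\sum_{i=0}^{J-1}a_iq^i:a_i\in\{0,1\}\Big\},\qquad Y_J=(3C_J)^{m_0}.$$

The set $C_J$ is 1-separated and lies in $[0,q^J)$. Since $C_J=C_l+q^lC_{J-l}$, an interval of length $q^l$ contains at most $3\cdot2^l$ of its points. Hence $Y_J$ has growth exponent $d$, uniformly in $J$.

Let $R=q^J$ and $Y=Y_J$, so that $Y$ has $n=R^d$ points. With $J'=\lceil J/d\rceil$, let

$$Y'=q^{J-J'}Y_{J'}+6Re_1.$$

This set has $\asymp R$ points, all at distance $\asymp R$ from every point of $Y$. By (3) and scaling,

$$\sum_{z\in Y\setminus\{y\}}\frac1{|y-z|}\lesssim\frac nR\quad(y\in Y),\qquad\sum_{z\in Y'\setminus\{y\}}\frac1{|y-z|}\lesssim1\quad(y\in Y').\tag{6}$$

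Set $\theta=\sqrt{R/n}\le1$. The support consists of

- the *poles* $(y,\pm\frac12)$, for $y\in Y'$;
- the *layer* points $(y+s_ye_1/2,\theta)$ and $(y-s_ye_1/2,-\theta)$, for $y\in Y$.

For any signs $s_y=\pm1$, it has minimum distance one, growth exponent $d$, size $k\asymp n$, and diameter $D\asymp R$.

Let $\sigma$ be the sign of the height on the layer, and zero on the poles. Choose the $s_y$ independently and uniformly. The mean of each pair's contribution to $\sigma$ is an average of two measures of the form in (b). Thus (a), (b), and (6) give

$$\mathbb E\|\sigma\|_K^2\lesssim n+\theta^2n^2/R\lesssim n.$$

Fix signs satisfying this bound for the profile $-r$. Then $\|\sigma\|_K^2\lesssim n$ for every $t$.

**Case $d>1$: lower bound.** Let $\mu=\sum_{y\in Y'}\mu_y$. By (a), (b), and (6), the Gram matrix of the $\mu_y$ has bounded absolute row sums, and hence bounded spectral norm. In particular, $\|\mu\|_K^2\lesssim R$. By (c), on the layer $K\mu$ has sign $\sigma$ and magnitude $\asymp\theta$.

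Let $\nu$ be the $K$-orthogonal projection of $\mu$ onto the span of the layer masses and the sums $\delta_{(y,1/2)}+\delta_{(y,-1/2)}$, $y\in Y'$. These sums are orthogonal to $\mu$ by reflection symmetry. Since $\sigma$ belongs to the span,

$$n\theta^2\lesssim\frac{\langle\sigma,\mu\rangle_K^2}{\|\sigma\|_K^2}\le\|\nu\|_K^2=\langle\nu,\mu\rangle_K\lesssim\theta\,\|\nu|_{\rm layer}\|_1.$$

Put $b=\mu-\nu$. For $1\le p\le2$, Hölder's inequality gives $\|b\|_p\gtrsim n^{1/p}\theta$.

By orthogonality, $Kb$ vanishes on the layer and takes the values $\pm\frac12\langle\mu_y,b\rangle_K$ at the poles. The bound on the Gram matrix gives

$$\|Kb\|_2^2\lesssim\|b\|_K^2\le\|\mu\|_K^2\lesssim R.$$

There are $O(R)$ poles, so $\|Kb\|_p\lesssim R^{1/p}$. Consequently,

$$\|K^{-1}\|_p\gtrsim(n/R)^{1/p-1/2}\asymp k^{(1-1/d)(1/p-1/2)}.$$

Symmetry of $K$ covers $p>2$.

**Case $d=1$.** Take the two poles $(0,\pm\frac12)$ and the layer $y_j=(j,(-1)^j\theta)$, $1\le j\le n$, where $n\ge3$ and $\theta=1/\sqrt{\ln n}$. Let $\mu=\mu_0$, and let $\nu$ be its $K$-orthogonal projection onto the span of the layer masses.

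Then $K_{\rm lay}\nu=f$, where $K_{\rm lay}$ is the layer block of $K$ and $f_j=(K\mu)(y_j)$. By (c), $f$ alternates in sign and $|f_j|\asymp\theta/j$.

Compare $K_{\rm lay}$ with $T=(e^{-t|i-j|}/t)_{i,j\le n}$. The matrix $T^{-1}$ is $t/(1-e^{-2t})$ times the tridiagonal matrix with off-diagonal entries $-e^{-t}$ and diagonal $(1,1+e^{-2t},\dots,1+e^{-2t},1)$. Therefore

$$\|T^{-1}\|_1\lesssim1,\qquad\|T^{-1}f\|_1\ge\tfrac12\|f\|_1\gtrsim\sqrt{\ln n}.$$

The matrix $K_{\rm lay}-T$ has zero diagonal and other entries of magnitude at most $2\theta^2/|i-j|$. Its $\ell_1$ norm is therefore $O(1)$. The identity

$$T^{-1}f=\nu+T^{-1}(K_{\rm lay}-T)\nu$$

now gives $\|\nu\|_1\gtrsim\sqrt{\ln n}$.

It remains to bound $K(\mu-\nu)$, which vanishes on the layer. For either pole $z$, both $K(z,y_j)$ and $e^{-t}K(y_1,y_j)$ equal $e^{-tj}/t+O(1/j)$. Using (5),

$$|(K\nu)(z)|\lesssim|f_1|+\sum_j\frac{|\nu_j|}j\lesssim1+\|\nu\|_2\lesssim1+\|\mu\|_K\lesssim1.$$

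Also $|(K\mu)(z)|\le1$. Hence $\|K(\mu-\nu)\|_1\lesssim1$, and $\|K^{-1}\|_1\gtrsim\sqrt{\ln n}$. ∎

## V. Example: Three-Dimensional Grids

Discretizing three attributes, as in the regression experiment of [1], produces a box in $\mathbb Z^3$. Such supports attain the lower bound of Theorem 2. The result is a discrete relative of the biharmonic maximum principle of Pipher and Verchota [13]. The proof uses translations in the manner of Savaré [14], and a lattice argument familiar from cardinal splines [7].

**Theorem 4 (Grids).** *Let $\Xi$ be the integer points of a box in $\mathbb R^3$ with integer vertices, axis-parallel edges, and side lengths in $[L,2L]$. For $0<\epsilon\le1$,*

$$c_0\asymp kD/\epsilon\asymp L^4/\epsilon.$$

*Proof.* Theorem 2 covers bounded $L$, so assume $L$ is large. Note that $t\le1/L$. Translate an arbitrary point of $\Xi$ to the origin and put $b=Z^{-1}\delta_0$. By (1), it suffices to prove $t\|b\|_1\lesssim1$.

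Let $u(z)=\sum_{y\in\Xi}b_ye^{-t|z-y|}$. This function is one at the origin and zero on the rest of $\Xi$. On $H^2(\mathbb R^3)$, set

$$\mathcal A=t^2-\Delta,\qquad\langle f,g\rangle_H=\int\mathcal Af\,\mathcal Ag.$$

Since $\mathcal A^2e^{-t|\cdot|}=8\pi t\,\delta_0$, we have $\langle u,f\rangle_H=8\pi t\sum_yb_yf(y)$. Thus $u$ is orthogonal to every function that vanishes on $\Xi$. By (5), and by Cauchy–Schwarz against $e^{-t|\cdot-z|}-e^{-t|\cdot|}$,

$$\|u\|_H^2=8\pi t\,b_0\lesssim1,\qquad|u(z)|\lesssim1+|z|^{1/2}.\tag{7}$$

Lemma 1 in the appendix provides an absolute $\gamma>0$ such that, for $1\le R\le8L$,

$$E_R:=\sum_{j=0}^2R^{j-2}\|\nabla^ju\|_{L^2(R/2\le|z|\le2R)}\lesssim R^{-1/2-\gamma}.\tag{8}$$

*Step 1: translations.* Take a smooth partition of unity on $\{1\le|z|\le5L\}$ with $O(1)$ members for each dyadic $R\in[1,8L]$. Each member $\psi$ is supported in the annulus in (8), has support of diameter at most $L/10$, and satisfies $|\nabla^j\psi|\lesssim R^{-j}$ for $j\le3$.

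Let $\ell(z)$ be the sup-norm distance from $z$ to $\Xi$. Choose $w\in\{\pm1\}^3$ pointing, in each coordinate, from a point of $\operatorname{supp}\psi$ toward the center of the box. For lattice points $z$ within sup-norm distance one of $\operatorname{supp}\psi$,

$$z+jw\in\Xi\quad\text{for all integers }j\text{ with }\ell(z)\le j\le L/10.\tag{9}$$

Hence both $v=\psi u$ and $f=v-v(\cdot+w)$ vanish on $\Xi$. Write $B=2\nabla\psi\cdot\nabla+\Delta\psi$. Translation invariance, the relation $\langle u,\psi f\rangle_H=0$, and integration by parts give

$$\begin{aligned}\tfrac12\|f\|_H^2&=\langle\psi u,f\rangle_H-\langle u,\psi f\rangle_H\\&=\int\big(\mathcal Au\,Bf-\nabla(Bu)\cdot\nabla f-t^2(Bu)f\big).\end{aligned}$$

On $\operatorname{supp}\psi$, the $L^2$ norms of $\mathcal Au$ and $Bu$ are $O(E_R)$, and that of $\nabla(Bu)$ is $O(E_R/R)$. Since $f$ is a finite difference of $v$, the norms of $f$, $\nabla f$, and $Bf$ are $O(RE_R)$, $O(E_R)$, and $O(E_R/R)$, respectively. As $t\lesssim1/R$,

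$$\|\nabla^2f\|_{L^2}\le\|f\|_H\lesssim E_R/\sqrt R.\tag{10}$$

*Step 2: values outside the box.* All sums here are over $\mathbb Z^3$. If $j\ge1$ and $\ell(z)\le j$, the ball $\mathcal B$ of radius $4j$ about $z$ contains a unit cube on whose vertices $f$ vanishes. By the Sobolev and Poincaré inequalities, $f$ is uniformly within $O(j^{1/2}\|\nabla^2f\|_{L^2(\mathcal B)})$ of an affine function on $\mathcal B$. Evaluating at the vertices gives $|f(z)|\lesssim j^{3/2}\|\nabla^2f\|_{L^2(\mathcal B)}$. These balls overlap $O(j^3)$ times, so

$$\Big(\sum_{\ell(z)\le j}f(z)^2\Big)^{1/2}\lesssim j^3E_R/\sqrt R.$$

Suppose $z\in\operatorname{supp}\psi$ and $\ell(z)=j\in[1,L/10]$. By (9), $v(z)=\sum_{i=0}^{j-1}f(z+iw)$, and every argument satisfies $\ell\le2j$. There are $O(R^2)$ such points $z$, because they lie in six planes. Cauchy–Schwarz and (8) give

$$\sum_{\ell(z)=j}|v(z)|\lesssim j^4\sqrt R\,E_R\lesssim j^4R^{-\gamma}.$$

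Summing over the partition yields

$$\sum_{\ell(z)=j}|u(z)|\lesssim j^4.\tag{11}$$

For $j>L/10$, the same bound follows directly from (7).

*Step 3: recovering the coefficients.* By Poisson summation, $8\pi t\,b=a*u$ on $\mathbb Z^3$. Here $b$ is extended by zero, and $a$ has the periodic Fourier symbol

$$\frac{q_0^2}{1+q_0^2\sum_{n\in\mathbb Z^3\setminus\{0\}}q_n^{-2}},\qquad q_n=t^2+(\theta+2\pi n)\cdot(\theta+2\pi n).$$

The denominator is at least one on $(t,\theta)\in[0,1]\times[-\pi,\pi]^3$. By compactness, the symbol is bounded and holomorphic in a complex strip, uniformly in $t$. Thus $|a(z)|\lesssim e^{-2\kappa|z|}$ for an absolute $\kappa>0$. By (11),

$$t\|b\|_1\lesssim\sum_z|u(z)|e^{-\kappa\ell(z)}\lesssim1+\sum_{j\ge1}j^4e^{-\kappa j}\lesssim1.\qquad∎$$

**Remark 2 (Effect of Geometry on Sample Size).** By Proposition 1, the robust program on a box needs order $L^{11}/(\epsilon\delta)^2$ samples for excess cost $\delta$ in the worst case. The support in Theorem 3 with $d=3$ has the same growth exponent, and the same size and diameter up to constants. It needs order $L^{13}/(\epsilon\delta)^2$. The $\ell_2$ estimate alone gives $L^{14}/(\epsilon\delta)^2$ for both.

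## VI. Conclusions and Future Work

For $\epsilon\le1$, we determined the worst-case order of the deconvolution constant at every intrinsic dimension, and its exact order on three-dimensional grids. The extremal supports use one additional coordinate. If only the ambient dimension $m\ge3$ is prescribed, our results place the worst excess factor between $k^{1/2-1/(2m-2)}$ and $k^{1/2-1/(2m)}$. Closing this gap, treating grids in other dimensions, and finding the sharp order for growing budgets remain open.

## Appendix: A Weighted Energy Lemma

The proof adapts the positivity computation of Mayboroda and Maz'ya [9] to functions that vanish only at lattice points.

**Lemma 1.** *In the setting of Theorem 4, estimate (8) holds for some absolute $\gamma>0$.*

*Proof.* Write $r=|z|$. Let $\zeta$ be a smooth radial cutoff that is zero for $r\le\frac14$ and one for $r\ge\frac12$. Let $\phi$ be smooth and radial, equal to $\ln r$ for $r\le16L$ and constant for $r\ge32L$, with $|\nabla^j\phi|\lesssim r^{-j}$ for $j=1,2$. For $0<\gamma\le1$, put

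$$\rho=e^{\gamma\phi},\qquad U=\rho\zeta u,\qquad\mathcal E=\sum_{j=0}^2\int_{r\le32L}r^{2j-3}|\nabla^jU|^2<\infty.$$

The function $r\rho U$ lies in $H^2$ and vanishes on $\Xi$. By orthogonality and (7),

$$\langle U/\rho,r\rho U\rangle_H=-\langle(1-\zeta)u,r\rho U\rangle_H=O(1).$$

Expand the left side. Every term containing a derivative of $\rho$ has a factor $\gamma$ and is supported where $r\le32L$, so that $t\lesssim1/r$. Hence

$$\langle U,rU\rangle_H\lesssim1+\gamma\mathcal E.\tag{12}$$

On the other hand,

$$\langle U,rU\rangle_H=\int\Delta U\,\Delta(rU)+2t^2\int\Big(r|\nabla U|^2-\frac{U^2}r\Big)+t^4\int rU^2.$$

The middle integral is nonnegative by Hardy's inequality. In the coordinates $z=e^\tau\omega$ on $\mathbb R\times S^2$, the first integral is

$$\iint(\partial_\tau^2+\partial_\tau+\Delta_{S^2})U\cdot(\partial_\tau^2+3\partial_\tau+2+\Delta_{S^2})U\,d\tau\,d\omega.$$

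At frequency $s$ in $\tau$ and spherical harmonic degree $n$, the real part of its symbol is

$$s^4+(2\beta+1)s^2+\beta(\beta-2),\qquad\beta=n(n+1).$$

Let $\Pi$ project onto degrees zero and one. With Sobolev norms taken on the cylinder, it follows that

$$\langle U,rU\rangle_H\gtrsim\mathcal Q:=\|U-\Pi U\|_{H^2}^2+\|\partial_\tau\Pi U\|_{H^1}^2.\tag{13}$$

Divide $[\ln\frac14,\ln(32L)]$ into intervals $I$ of length between 6 and 12. Let $\mathcal Q_I$ be the part of $\mathcal Q$ on $I\times S^2$. By Poincaré's inequality, on this slab $U$ is within $O(\mathcal Q_I^{1/2})$ in $H^2$ of a function $a_0+a\cdot\omega$. Sobolev embedding gives the same bound uniformly.

After reflecting coordinates, $\Xi$ contains $\mathbb Z^3\cap[0,L/2]^3$. Each slab therefore contains zeros of $U$ at $je_1$, $je_2$, $je_3$, and $j(1,1,1)$, where $j$ is its inner radius rounded up. The four corresponding unit vectors are affinely independent. Hence $|a_0|+|a|\lesssim\mathcal Q_I^{1/2}$, and

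$$\|U\|_{H^2(I\times S^2)}^2\lesssim\mathcal Q_I.$$

Summing over the slabs gives $\mathcal E\lesssim\mathcal Q$. By (12) and (13), $\mathcal E\le C+C\gamma\mathcal E$, with $C$ independent of $\gamma$. A sufficiently small $\gamma$ gives $\mathcal E\lesssim1$. Since $U=r^\gamma u$ for $\frac12\le r\le16L$, this proves (8). ∎
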